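\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\newenvironment{prf}{\noindent{\bf Proof:}\ }{\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\Rm}{R_{\max}}

\begin{document}

\title{Mechanism Design for Collapse-Proof Crowdsourcing with Costly Fake Identities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A planner who crowdsources an atomic task over a social network would like to pay all the agents who relay it to the winner. Nath et al.\ showed that she cannot do so while preventing both {\em sybil attacks} and {\em node collapse}. They settled for approximate sybil-proofness, noting that fake identities have a cost in practice. We determine how much this cost allows her to pay when both properties must hold exactly. Let $n$ fake identities cost $\sigma(n)$, where $\sigma$ is nondecreasing and $c=\sigma(1)>0$. In every anonymous mechanism with both properties, an intermediary with no recruits off the winning chain gets at most $5c/2$, whatever the budget. For linear cost this constant is best possible. We give a mechanism with both properties that pays each agent on the chain in proportion to the team she recruited. If $\sigma(n)/n$ is nonincreasing, and the team and the chain are small relative to the network, its guarantee to an intermediary is optimal up to a factor $1+o(1)$ and an additive $O(c)$. For mechanisms that depend only on positions in the chain, with linear cost and budget $\Rm\ge 8c$, the largest reward that all $t\ge5$ agents on a chain can receive is exactly $\min\{c(1+\frac{128}{11}2^{-t}),\Rm/t\}$. For general $\sigma$ we determine this reward within a factor $1+O(t^{-1/2})$.
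\end{abstract}

\section{Introduction}
Some tasks can be executed by only a few people, and the person who needs the task done does not know who they are. A social network can find them if each participant passes the request to her acquaintances. The winning entry in the DARPA Red Balloon Challenge worked in this way \cite{Pickard}, and query incentive networks model the same process \cite{KR}. Such a task is {\em atomic}: it ends when one agent, the winner, executes it. The agents between the planner's own recruit and the winner are the {\em intermediaries}. Paying them invites two kinds of manipulation.

\noindent{\bf Sybil Attack.} One agent poses as several and collects the rewards of all her identities.

\noindent{\bf Node Collapse.} Several connected agents pose as one and share the reward of that single identity.

Nath, Dayama, Garg, Narahari, and Zou \cite{Nath} introduced the second attack. They proved that a mechanism which pays the whole winning chain cannot prevent both, and they proposed geometric mechanisms in which a sybil attack gains at most a factor $1+\epsilon$. In defense of this relaxation they argued that fake nodes are costly, so an attacker stops at some tipping point. The cost does not appear in their theorems.

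In this paper, we put that cost into the model and require both attacks to be unprofitable. Any positive cost removes the impossibility, so the question becomes how much the intermediaries can be paid. If only sybil attacks matter, their rewards can grow in proportion to the budget. We show that collapse-proofness limits an intermediary, whatever the budget, to roughly the cost of faking her and the recruits she has off the winning chain.

\section{Prior Work}
Related work falls into two groups, according to whether identities are free.\\
{\bf Free Identities:} Zhang, Zhang, and Zhao \cite{ZZZ} showed that, in the model of \cite{Nath}, the mechanisms that resist both attacks are those that pay fixed prizes to the first agent and to the winner. (The characterization in \cite{Nath} omits the first prize.) They also gave sybil-proof {\em double geometric} mechanisms that resist collapse by pairs. Zhang and Tang \cite{ZT} relaxed both properties at once. In the geometric mechanisms of these three papers, the smallest reward decays exponentially with the length of the chain. Ersoy et al.\ \cite{Ersoy} proved a related impossibility for sharing a fixed transaction fee. Babaioff et al.\ \cite{Babaioff} and Chen et al.\ \cite{Chen} deter sybil attacks in equilibrium through competition between branches.\\
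{\bf Costly Identities:} Wagman and Conitzer \cite{WC} used a cost for each additional identity to escape impossibility results in false-name-proof voting, and we model cost in the same way. In multi-level marketing \cite{Emek,Drucker}, each fake node must buy the product. Mazorra and Della Penna \cite{MD} studied sybil costs in general games, including the division of a reward. None of these papers imposes collapse-proofness on a recruitment tree, and Nath et al.\ report that the mechanism of \cite{Drucker} violates it.

We borrow three ideas. Adding up sybil inequalities and comparing the sum with a collapse is the method of \cite{Nath,ZZZ,ZT}. Halving the rewards with each additional identity appears in \cite{ZZZ,MD}. The immunity of proportional division to splitting and merging is classical \cite{ONeill}; see \cite{CPR} for block rewards.

\section{Contributions and Outline}
Our setting differs from that of \cite{Nath,ZZZ,ZT} in two respects.\\
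{\bf (1) Exact Incentives with Costs:} Creating $n$ fake identities costs $\sigma(n)$, for a nondecreasing function $\sigma$ with $c=\sigma(1)>0$. Neither attack may yield any net gain, regardless of what the other agents do.\\
{\bf (2) General Mechanisms:} Our mechanisms are anonymous, but they may use the whole recruitment tree and pay agents off the winning chain. We call the mechanisms of \cite{Nath}, which use only positions in the chain, {\em positional}.

The results below concern mechanisms that resist both attacks and respect a budget $\Rm$. The {\em team} of an agent on the chain consists of herself and the branches that leave the chain at her.
\begin{enumerate}
\item Consecutive intermediaries and their teams, $m$ agents in all, receive at most $\sigma(m-1)+5c/2$ in total (Theorem~\ref{thm:cap}).
\item Paying a suitable rate per team member resists both attacks and rewards the whole chain (Theorem~\ref{thm:team}). If $\sigma(n)/n$ is nonincreasing, and the team and the chain are small relative to the network, no mechanism improves its worst-case guarantee to an intermediary by more than a factor $1+o(1)$ and an additive $15c/2$ (Theorem~\ref{thm:scale}).
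\item For linear cost, the constant $5/2$ is sharp. For positional mechanisms, the sharp constant tends to $7/3$ far from both ends of the chain (Theorem~\ref{thm:const}).
\item Among positional mechanisms, we find the largest reward that every agent on a chain of length $t$ can receive. The answer is exact for linear cost, $\Rm\ge8c$, and $t\ge5$ (Theorem~\ref{thm:exact}). For every $\sigma$, it is determined within a factor $1+(2+o(1))/\sqrt t$ (Theorem~\ref{thm:general}).
\item If each agent must get a fixed fraction of her successor's reward, a geometric mechanism of \cite{Nath} maximizes the winner's limiting reward on long chains among positional mechanisms (Theorem~\ref{thm:leaf}).
\end{enumerate}

\section{The Model}
A {\em recruitment tree} $T$ is a finite tree rooted at the planner. Its other nodes are agents, one of whom is marked as the winner. The {\em winning chain} $v_1,\dots,v_t$ runs from a child of the planner to the winner $v_t$, and $v_2,\dots,v_{t-1}$ are the intermediaries. The {\em team} of $v_k$ consists of $v_k$ and all agents off the chain whose nearest ancestor on the chain is $v_k$. We write $m_k$ for its size and call $N=m_1+\dots+m_t$ the {\em network size}.

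A mechanism assigns a reward $R(v,T)\ge0$ to every agent $v$ of every tree $T$. It is {\em anonymous}, that is, invariant under isomorphisms that preserve the planner and the winner. For a randomized mechanism with risk neutral agents, $R$ denotes the expected reward.

A {\em group} is a nonempty set $C$ of agents that induces a connected subgraph of $T$. We write $R(C,T)$ for its total reward. Let $T/C$ be the tree obtained by contracting $C$ to one node $v_C$, which is the winner if $C$ contains the winner. In a node collapse, the true tree is $T$ and the group reports $T/C$. In a sybil attack, the true tree is $T/C$ and the agent $v_C$ reports $T$. She does so by creating $|C|-1$ fake nodes below herself and distributing her recruits among her identities.

An agent's own identity is free, and $n$ further identities cost $\sigma(n)$. Throughout, $\sigma$ is nondecreasing, $\sigma(0)=0$, and $c=\sigma(1)>0$. The cost is {\em linear} if $\sigma(n)=cn$. It has {\em economies of scale} if $\sigma(n)/n$ is nonincreasing. This includes all concave costs, such as a linear cost or a flat fee.

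\subsection{Desirable Properties}
The following definitions extend those of \cite{Nath} to our setting.
\begin{definition}[Downstream Sybil-Proofness at Cost $\sigma$, $\sigma$-DSP]
For every tree $T$ and group $C$, we have $R(C,T)\le R(v_C,T/C)+\sigma(|C|-1)$.
\end{definition}
\begin{definition}[Collapse-Proofness, CP]
For every tree $T$ and group $C$, we have $R(C,T)\ge R(v_C,T/C)$.
\end{definition}
\begin{definition}[BB, SCR, and $\gamma$-SEC]
A mechanism has {\em budget balance} (BB) if it never pays more than $\Rm$ in total. It has {\em strict contribution rationality} (SCR) if every agent on the winning chain gets a positive reward. For $0\le\gamma<1$, it has {\em winner's $\gamma$ security} ($\gamma$-SEC) if the winner always gets at least $\gamma\Rm$.
\end{definition}
We call a mechanism {\em admissible} if it satisfies $\sigma$-DSP, CP, and BB.

A {\em positional} mechanism pays $R(k,t)$ to $v_k$ and nothing off the chain. It is convenient to index its rewards by the numbers $a$ and $b$ of chain agents above and below the recipient. Put
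\[
r(a,b)=R(a+1,a+b+1),\qquad S_n(a,b)=\sum_{i=0}^n r(a+i,b+n-i).
\]
A group either misses the chain or meets it in consecutive nodes, and $\sigma$ is nondecreasing. Hence a positional mechanism satisfies CP and $\sigma$-DSP iff
\begin{equation}
r(a,b)\le S_n(a,b)\le r(a,b)+\sigma(n)\qquad\forall\, a,b\ge0,\ n\ge1. \label{eq:chain}
\end{equation}
With $\sigma\equiv0$, these are the CP and DSP conditions of \cite{Nath}. They are preserved by transposing $r$, by averaging, and by shifting $r$ to $r(\cdot+i,\cdot+j)$ with $i,j\ge0$.

\section{Impossibility and Possibility Results}
We first bound a single reward on a chain and then pass to arbitrary trees.
\begin{lemma}\label{lem:cap}
If $r$ satisfies (\ref{eq:chain}), then $r(a,b)\le5c/2$ for all $a,b\ge1$.
\end{lemma}
\begin{prf}
By shifting, it suffices to consider $a=b=1$. Attacks with one fake node give
\begin{gather*}
r(1,0)+r(0,1)\le r(0,0)+c,\\
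r(2,0)+r(1,1)\le r(1,0)+c,\qquad r(1,1)+r(0,2)\le r(0,1)+c,\\
r(3,0)+r(2,1)\le r(2,0)+c,\qquad r(1,2)+r(0,3)\le r(0,2)+c.
\end{gather*}
Their sum is $S_3(0,0)+2r(1,1)\le r(0,0)+5c$, and CP gives $S_3(0,0)\ge r(0,0)$.
\end{prf}

\begin{theorem}[Impossibility Result]\label{thm:cap}
Let $R$ satisfy $\sigma$-DSP and CP. In any tree $T$, let $C$ be the union of the teams of consecutive intermediaries $v_i,\dots,v_j$, and let $m=|C|$. Then
\[
R(C,T)\le\sigma(m-1)+\tfrac52c.
\]
\end{theorem}
\begin{prf}
By $\sigma$-DSP, it suffices to show that $R(v_C,T/C)\le5c/2$. In $T/C$, the node $v_C$ has parent $u=v_{i-1}$ and a single child $u'=v_{j+1}$. Both are agents.

For $\ell\ge1$, obtain $T^\ell$ from $T/C$ by replacing the path $u,v_C,u'$ with a path of $\ell$ edges from $u$ to $u'$ whose inner nodes have no other children. Let $T^0=T^1/\{u,u'\}$, in which the path is a single node. Define $r(a,b)$ to be the reward in $T^{a+b}$ of the node at distance $a$ from the top of this path.

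In $T^{a+b+n}$, contract the path nodes at distances $a,\dots,a+n$ from the top. The result is isomorphic to $T^{a+b}$, with the contracted node at distance $a$. This also holds when the contracted set contains $u$ or $u'$. Thus $r$ satisfies (\ref{eq:chain}). Since $T^2=T/C$, Lemma~\ref{lem:cap} gives $R(v_C,T/C)=r(1,1)\le5c/2$.
\end{prf}

For a budget $B>0$, define the rate
\[
\beta_B(N)=\min\Big\{\frac BN,\ \min_{1\le n\le N}\frac{\sigma(n)}n\Big\}.
\]
Under economies of scale, this equals $\min\{B,\sigma(N)\}/N$.
\begin{definition}[Team Mechanism, $\gamma$-TEAM]
Let $B=(1-\gamma)\Rm$. Each agent $v_k$ on the winning chain gets $m_k\beta_B(N)$, and the winner gets a further $\gamma\Rm$. All other agents get nothing.
\end{definition}
\begin{lemma}\label{lem:rate}
The function $N\beta_B(N)$ is nondecreasing. For $0\le n\le m\le N$,
\[
0\le m\,\beta_B(N)-(m-n)\,\beta_B(N-n)\le\sigma(n),
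\]
where a product whose first factor is zero is read as zero.
\end{lemma}
\begin{prf}
Write $\beta=\beta_B$. We have $N\beta(N)=\min\{B,\min_{n\le N}N\sigma(n)/n\}$. Passing to $N+1$ decreases none of these terms, and it adds the term $\sigma(N+1)\ge\sigma(N)\ge N\beta(N)$. This proves the first claim.

The upper bound holds because $\beta$ is nonincreasing and $n\beta(N)\le\sigma(n)$. The lower bound is trivial for $n=m$. For $n<m$, it is the product of the inequalities $\frac{m-n}{N-n}\le\frac mN$ and $(N-n)\beta(N-n)\le N\beta(N)$.
\end{prf}
\begin{theorem}[Possibility Result]\label{thm:team}
For every cost $\sigma$ with $c>0$, every $\Rm>0$, and every $\gamma\in[0,1)$, the $\gamma$-TEAM mechanism satisfies $\sigma$-DSP, CP, BB, SCR, and $\gamma$-SEC.
\end{theorem}
\begin{prf}
The last three properties follow from $0<N\beta_B(N)\le B$. Let $C$ be a group of $n+1$ agents. If $C$ misses the chain, it gets nothing before or after contraction. Otherwise, $C$ lies within the teams of its members on the chain. Let $m$ be the total size of these teams. In $T/C$, the team of $v_C$ has size $m-n$ and the network size is $N-n$. The winner's prize goes to $C$ in $T$ iff it goes to $v_C$ in $T/C$. Therefore
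\[
R(C,T)-R(v_C,T/C)=m\beta_B(N)-(m-n)\beta_B(N-n),
\]
which lies in $[0,\sigma(n)]$ by Lemma~\ref{lem:rate}.
\end{prf}
For linear cost and $cN\le B$, the rate is $c$, while the bound of Theorem~\ref{thm:cap} is $(m+\frac32)c$. This gives the following.
\begin{corollary}
Let the cost be linear. On every tree with $cN\le(1-\gamma)\Rm$, no admissible mechanism pays any set of consecutive intermediaries a total that exceeds their total under $\gamma$-TEAM by more than $3c/2$.
\end{corollary}
\textbf{Discussion:}
\begin{itemize}
\item Theorem~\ref{thm:cap} does not involve the budget, and it uses CP only for groups of four. No such bound holds if only pairs can collapse, since the double geometric mechanisms of \cite{ZZZ} can be scaled up freely.
\item Under $\gamma$-TEAM, rearranging a group affects its total reward only through the number of its identities. By Lemma~\ref{lem:rate}, the group also gains nothing by collapsing partially, or by jointly buying $n$ more identities for $\sigma(n)$.
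\item Letting all agents go to a common tipping point does not help. Consider a positional mechanism with linear cost in which each agent uses $\nu$ identities. Suppose that no agent ever gains by using $2\nu$, and no four consecutive agents gain by posing as one agent with $\nu$ identities. Then the net payoffs obey the six inequalities used in Lemma~\ref{lem:cap}, so each intermediary nets at most $5c/2$.
\end{itemize}

\section{Tightness of the Bounds}
When identities are cheaper in bulk, Theorem~\ref{thm:cap} appears to leave much room above $\gamma$-TEAM. For example, let $\sigma(n)=c\sqrt n$ and consider a team of size $\sqrt N$. The theorem allows a reward of about $cN^{1/4}$, whereas $\gamma$-TEAM pays at most $c$. We now show that the smaller order is the correct one in the worst case. The rate is set by the cost of faking the {\em whole network}, even on a chain of length three.
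\begin{theorem}\label{thm:scale}
Let $\sigma$ have economies of scale, let $R$ be admissible and $\gamma$-SEC, and put $B=(1-\gamma)\Rm$. For all $1<k<t$, $m\ge2$, and $N>t+m$, there is a tree $T$ with chain length $t$, network size $N$, and $m_k=m$, in which
\[
R(v_k,T)\le\frac N{N-t-m}\cdot m\,\beta_B(N)+\tfrac{15}2c.
\]
\end{theorem}
\begin{prf}
Put $L=N-t$. For integers $0\le x\le y\le L$, consider three trees, each consisting of a winning chain and $L$ additional leaves.
\begin{itemize}
\item $T_{x,y}$ has chain length $t$, with $x$, $y-x$, and $L-y$ leaves attached at positions $k-1$, $k$, and $k+1$. Let $Q(x,y)$ be the reward at position $k$.
\item $T_x$ has chain length $t-1$, with $x$ and $L-x$ leaves attached at positions $k-1$ and $k$. Let $P(x)$ and $P'(x)$ be the rewards at these two positions.
\item $T_*$ has chain length $t-2$, with all $L$ leaves attached at position $k-1$. Let $Z$ be the reward at this position.
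\end{itemize}
In $T_{x,y}$, contracting $\{v_{k-1},v_k\}$, $\{v_k,v_{k+1}\}$, or $\{v_{k-1},v_k,v_{k+1}\}$ gives $T_y$, $T_x$, or $T_*$, respectively. Since $\sigma(2)\le2c$, the total rewards of these three groups lie in
\[
[P(y),P(y)+c],\qquad[P'(x),P'(x)+c],\qquad[Z,Z+2c].
\]
The reward $Q(x,y)$ is the first total plus the second minus the third. Contracting positions $k-1$ and $k$ of $T_x$ gives $T_*$, so $0\le P(x)+P'(x)-Z\le c$. Combining these facts,
\begin{equation}
P(y)-P(x)-2c\ \le\ Q(x,y)\ \le\ P(y)-P(x)+3c. \label{eq:potential}
\end{equation}

Let $s=m-1$ and $q=\lfloor L/s\rfloor\ge1$. The left inequality of (\ref{eq:potential}) and Theorem~\ref{thm:cap} give
\[
P(qs)-P(0)\le Q(0,qs)+2c\le\sigma(qs)+\tfrac92c.
\]
Also $P(qs)\le B$, because this reward goes to an agent other than the winner. Hence $P(qs)-P(0)\le qs\,\beta_B(qs)+\frac92c$. The right inequality of (\ref{eq:potential}) now telescopes:
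\[
\frac1q\sum_{i=0}^{q-1}Q\big(is,(i+1)s\big)\le\frac{P(qs)-P(0)}q+3c\le s\,\beta_B(qs)+\tfrac{15}2c.
\]
Choose a tree $T_{is,(i+1)s}$ whose term is at most this average. It has $m_k=m$. Finally, $\beta_B(qs)\le\frac N{qs}\beta_B(N)$ by Lemma~\ref{lem:rate}, and $qs>L-s>N-t-m$.
\end{prf}
The $\gamma$-TEAM mechanism pays $m\beta_B(N)$ on every such tree. So for $t+m=o(N)$ and any budget, its guarantee is optimal up to a factor $1+o(1)$ and an additive $15c/2$.

\subsection{The Constants $5/2$ and $7/3$}
For linear cost and a large enough budget, the bound of Theorem~\ref{thm:cap} on a single intermediary is tight to within $c/6$ on every tree.
\begin{theorem}\label{thm:const}
(a) Let the cost be linear, let $v_k$ be an intermediary in a tree $T$ of network size $N$, and let $\Rm\ge(N+3)c$. Some admissible mechanism pays her $(m_k+\frac43)c$ in $T$. If $t=3$, some admissible mechanism pays her $(m_k+\frac32)c$. If $m_k=1$, these mechanisms can be chosen positional.

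\noindent(b) For any cost, an admissible positional mechanism satisfies
\[
r(a,b)\le\big(\tfrac73+\tfrac12\,3^{1-j}\big)c,\qquad\text{where } j=\min\{a,b\}\ge1.
\]
\end{theorem}
\begin{prf}
(a) Appendix A gives a positional mechanism with $R(2,3)=5c/2$. Appendix B gives one that pays $7c/3$ at any prescribed position. Both satisfy (\ref{eq:chain}) and spend at most $11c/2$. This settles the case $m_k=1$.

In general, let $R_0$ be the relevant one of these two mechanisms, and let $B=\Rm-11c/2$. On any tree, with chain length $t'$, team sizes $m'_i$, and network size $N'$, pay the $i$-th agent on the chain
\[
R_0(i,t')+(m'_i-1)\,\beta_B(N'-t').
\]
This mechanism satisfies BB, and a group that misses the chain gets nothing. Suppose that a group has $n_1+1$ members on the chain and $n_2$ off it. Contraction lowers its total from the first term by an amount in $[0,cn_1]$. By Lemma~\ref{lem:rate}, applied to the numbers of team members off the chain, contraction lowers its total from the second term by an amount in $[0,cn_2]$. So the mechanism is admissible. On $T$ we have $B\ge c(N-t)$, and hence $v_k$ gets $R_0(k,t)+(m_k-1)c$.

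(b) Lemma~\ref{lem:cap} covers $j=1$, so let $j\ge2$ and scale so that $c=1$. After shifting $r$ and averaging it with its transpose, we may assume that $a=b=j$ and that $r$ is symmetric. Put $x_i=r(i,i)$, $y_i=r(i+1,i-1)$, and $z_i=r(i+1,i)$. For $i\ge1$, attacks with one fake node at $(i,i)$, $(i,i-1)$, and $(i+1,i-1)$ give
\[
2z_i\le x_i+1,\qquad x_i+y_i\le z_{i-1}+1,\qquad z_i\le y_i+1,
\]
where the last inequality uses $r\ge0$. Therefore
\begin{equation}
z_{i-1}\ge x_i+z_i-2\ge3z_i-3, \label{eq:z}
\end{equation}
so $z_i-\frac32\le\frac13(z_{i-1}-\frac32)$. By Lemma~\ref{lem:cap}, $z_1\le(x_1+1)/2\le\frac74$. It follows that $z_{j-1}\le\frac32+\frac14\,3^{2-j}$. By CP, $z_j\ge x_j/2$. The first inequality of (\ref{eq:z}) now yields $\frac32x_j\le z_{j-1}+2\le\frac72+\frac14\,3^{2-j}$, which is the claim.
\end{prf}

\section{Cost Critical Tasks}
Suppose that agents take part only if they are promised a minimum reward whenever they lie on the winning chain. The planner then needs to know which promises she can make, and on what budget. In this section and the next, we consider positional mechanisms, as in \cite{Nath}.
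\begin{definition}[\texttt{MAXMIN}]
Let $M(t)$ be the supremum of $\min_kR(k,t)$ over all admissible positional mechanisms. Such a mechanism is {\em\texttt{MAXMIN} at $t$} if it attains $M(t)$.
\end{definition}
\begin{definition}[Cost-Plus Mechanism]
Let $\mu(t)=c\,(1+\frac{128}{11}2^{-t})$. This mechanism pays $f(t)=\min\{\mu(t),\Rm/t\}$ to every agent on a winning chain of length $t$.
\end{definition}

\subsection{Characterization Theorem for MAXMIN}
\begin{theorem}\label{thm:exact}
Let the cost be linear and $\Rm\ge8c$. The cost-plus mechanism is admissible, and it is \texttt{MAXMIN} at every $t\ge5$. Any mechanism that is \texttt{MAXMIN} at some $t\ge5$ pays exactly $f(t)$ to every intermediary on a chain of that length.
\end{theorem}
\begin{prf}
Scale so that $c=1$.

{\em Upper bound.} Let $r$ be admissible and put $u=r-1$. The case $n=1$ of (\ref{eq:chain}) gives
\begin{equation}
u(a,b)\ge u(a+1,b)+u(a,b+1). \label{eq:pascal}
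\end{equation}
Iterating, we get $u(0,0)\ge\sum_{i=0}^4\binom4iu(i,4-i)$. On the other hand, CP for five agents reads $u(0,0)\le4+\sum_{i=0}^4u(i,4-i)$. Hence
\[
3u(3,1)+5u(2,2)+3u(1,3)\le4.
\]
Expand each term by $t-5$ further rounds of (\ref{eq:pascal}). This gives a weighted sum of the values $u(a,b)$ with $a,b\ge1$ and $a+b=t-1$. The sum is at most $4$, and its total weight is $11\cdot2^{t-5}$. Every such position has positive weight, because it dominates $(3,1)$, $(2,2)$, or $(1,3)$ coordinatewise.

Thus a weighted average of the intermediaries' rewards is at most $1+4/(11\cdot2^{t-5})=\mu(t)$. Together with BB, this gives $M(t)\le f(t)$. Suppose that all $t$ rewards are at least $f(t)$. Then all intermediaries get exactly $f(t)$, by the weighted average if $f(t)=\mu(t)$, and by BB otherwise.

{\em Admissibility.} BB is clear. We must show that $f(t)\le(n+1)f(t+n)\le f(t)+n$ for all $t,n\ge1$. We first prove this for $\mu$. We have
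\[
(n+1)\mu(t+n)-\mu(t)=n-2^{1-t}e_n,\qquad e_n=\tfrac{64}{11}\big(1-(n+1)2^{-n}\big).
\]
The values $e_1,\dots,e_5$ are $0,\frac{16}{11},\frac{32}{11},4,\frac{52}{11}$, and $0\le e_n<6$ for all $n$. So $0\le e_n\le n$, as required.

The function $\Rm/t$ also satisfies the left inequality, and therefore so does the minimum $f$. If $f(t)=\mu(t)$, the right inequality for $f$ follows from the one for $\mu$. Otherwise $8\le\Rm<t\mu(t)$. For $t=1,\dots,7$, the values of $11\,t\mu(t)$ are $75,86,81,76,75,78,84$, all below $88$. So $t\ge8$, and then $\Rm<t\mu(t)\le t+\frac4{11}$. It follows that $f(t+n)\le\Rm/(t+n)\le\min\{1,f(t)\}$, which gives the right inequality.
\end{prf}
\textbf{Discussion:}
\begin{itemize}
\item Let the cost be linear, $t\ge5$, and $tw\ge8c$. If $w\le\mu(t)$, the minimum conceivable budget $tw$ suffices to promise $w$ to everyone on chains of length up to $t$. If $w>\mu(t)$, no budget suffices. For instance, a reward $10\%$ above the cost of an identity can be promised on chains of six agents, but not on chains of seven.
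\item The $\epsilon$-DSP property of \cite{Nath} requires $S_n(a,b)\le(1+\epsilon)r(a,b)$. For fixed $n>\epsilon$, it forces the smallest reward to shrink by a factor $(1+\epsilon)/(n+1)$ whenever the chain grows by $n$. So that reward decays exponentially under every $\epsilon$-DSP mechanism, whereas the cost-plus mechanism pays at least $\min\{c,\Rm/t\}$.
\end{itemize}

\subsection{Arbitrary Costs}
For a general cost, it is asymptotically optimal to pay everyone the lowest average price of an identity in a batch of size at most $t$, subject to the budget.
\begin{theorem}\label{thm:general}
Let $\beta=\beta_{\Rm}$. The mechanism $R(k,t)=\beta(t)$ is admissible, and as $t\to\infty$,
\[
\beta(t)\le M(t)\le\big(1+2t^{-1/2}+O(t^{-3/4})\big)\,\beta(t),
\]
uniformly in $\sigma$ and $\Rm$. The constant $2$ is best possible: if $\sigma(n)=c$ for all $n\ge1$ and $\Rm\ge2c$, then $M(t)\ge(1+2t^{-1/2}-t^{-1})\beta(t)$ for all $t\ge2$.
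\end{theorem}
\begin{prf}
Admissibility follows from Lemma~\ref{lem:rate} with $m=n+1$ and $N=t+n$.

{\em Upper bound.} Let $R$ be admissible and positional, and let $\nu$ minimize $\sigma(n)/n$ over $1\le n\le t$. For $s\ge3$, let $F(s)$ be the smallest reward of an intermediary on a chain of length $s$, divided by $\sigma(\nu)$. In view of BB, it suffices to prove that $\nu F(t)\le1+2t^{-1/2}+O(t^{-3/4})$.

All identities of an intermediary are again intermediaries. Lemma~\ref{lem:cap} and $\sigma$-DSP at the least paid intermediary therefore give
\begin{equation}
F(s)\le\tfrac52,\qquad F(s+n)\le\frac{F(s)+1}{n+1}\qquad(s\ge3,\ 1\le n\le\nu). \label{eq:F}
\end{equation}

Suppose first that $\nu\le t^{2/3}$. With $n=\nu$, the recursion reads $\nu F(s+\nu)-1\le(\nu F(s)-1)/(\nu+1)$. Applying it $j=\lfloor(t-3)/\nu\rfloor$ times gives
\[
\nu F(t)-1\le\tfrac52\,\nu(\nu+1)^{-j}\le5\cdot2^{-j}.
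\]
This is $O(t^{-3/4})$, since $j\ge t^{1/3}-2$ for large $t$.

Now suppose that $\nu>t^{2/3}$. Put $p=\lceil t^{1/4}\rceil$, $q=\lceil t^{1/2}\rceil$, and $s_0=p+q+3$. For large $t$, we have $p,q\le\nu$ and $s_0<t$. Taking $n=p$ in (\ref{eq:F}) gives $F(s)\le4/p$ for all $s\ge p+3$. Taking $n=q$ then gives $F(s)\le(1+4/p)/q$ for all $s\ge s_0$. Finally, with $n=\min\{\nu,t-s_0\}$,
\[
\nu F(t)\le\frac\nu n\big(1+F(t-n)\big)\le\frac t{t-s_0}\Big(1+\frac{1+4/p}q\Big)=1+2t^{-1/2}+O(t^{-3/4}).
\]

{\em Flat fee.} Scale so that $c=1$. Then $\beta(t)=1/t$. Pay $h(t)$ to everyone on a chain of length $t$, where
\[
h(1)=1,\qquad h(t)=\min_{1\le s<t}\frac{1+1/s}{t-s+1}\quad(t\ge2).
\]
For $t\ge2$ we have $1/(t-1)\le h(t)\le2/t$. So BB holds, and $h(s)\ge1/s$ for all $s$. Hence $(n+1)h(s+n)\le1+1/s\le1+h(s)$, which is $\sigma$-DSP. For CP, we have $(n+1)h(n+1)\ge1=h(1)$, and for $s\ge2$,
\[
(n+1)h(s+n)\ge\frac{n+1}{s+n-1}\ge\frac2s\ge h(s).
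\]
The middle step is equivalent to $(n-1)(s-2)\ge0$. Lastly, for the $s$ that attains $h(t)$,
\[
t\,h(t)\ge\Big(1+\frac1s\Big)\Big(1+\frac{s-1}t\Big)\ge1+\frac1s+\frac st-\frac1t\ge1+\frac2{\sqrt t}-\frac1t .
\]
\end{prf}

\section{Time Critical Tasks}
When speed matters most, Nath et al.\ maximize the winner's reward subject to {\em $\delta$-SCR}. For a fixed $\delta\in(0,1)$, this property requires $R(t,t)>0$ and $R(k,t)\ge\delta R(k+1,t)$ for all $k<t$. Under $\epsilon$-DSP with $\delta\le\epsilon/(1+\epsilon)$, their optimum exceeds $(1-\delta)\Rm$. With exact incentives, the cost of identities imposes a second limit. Put
\[
D_n=\delta+\dots+\delta^n,\qquad W=\min\Big\{(1-\delta)\Rm,\ \inf_{n\ge1}\frac{\sigma(n)}{D_n}\Big\}>0.
\]
\begin{theorem}\label{thm:leaf}
The geometric mechanism $R(k,t)=\delta^{t-k}W$ is admissible and $\delta$-SCR. Every admissible positional $\delta$-SCR mechanism satisfies $\limsup_{t\to\infty}R(t,t)\le W$ and, whatever the budget,
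\[
R(t,t)\le\frac c\delta\Big(1+\frac32(1+\delta)^{3-t}\Big)\qquad\forall\,t\ge3.
\]
\end{theorem}
\begin{prf}
The geometric mechanism is $\delta$-SCR and spends at most $W/(1-\delta)\le\Rm$. It satisfies (\ref{eq:chain}) because $S_n(a,b)-r(a,b)=\delta^bWD_n\in[0,\sigma(n)]$.

Now take any mechanism in the class and write $w_t=R(t,t)$. By BB and $\delta$-SCR, $w_t\le\frac{1-\delta}{1-\delta^t}\Rm$. By $\delta$-SCR and $\sigma$-DSP for the winner, $(1+D_n)w_{t+n}\le w_t+\sigma(n)$. Equivalently,
\[
w_{t+n}-\frac{\sigma(n)}{D_n}\le\frac1{1+D_n}\Big(w_t-\frac{\sigma(n)}{D_n}\Big).
\]
Iterating gives $\limsup_tw_t\le\sigma(n)/D_n$ for each $n$, and hence $\limsup_tw_t\le W$. By Lemma~\ref{lem:cap}, $\delta w_3\le R(2,3)\le5c/2$, so $w_3-c/\delta\le3c/(2\delta)$. Iterating the case $n=1$ from $t=3$ gives the last claim.
\end{prf}
\textbf{Discussion:} With $\delta=1/2$, the ratio used in \cite{Pickard}, the winner of a chain of three or more agents gets at most $5c$, and this bound falls to $2c$ on long chains. The limit comes from tying her reward to that of her recruiter. Without $\delta$-SCR, the $\gamma$-TEAM mechanism gives her any fraction $\gamma<1$ of the budget.

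\section{Conclusions and Future Work}
A positive cost for fake identities makes exact sybil-proofness and exact collapse-proofness compatible with paying the whole winning chain. The same cost limits what the intermediaries can earn, and a larger budget does not lift the limit. For linear cost and a sufficient budget, paying for each team member comes within $3c/2$ of it on every tree. Among positional mechanisms, the cost-plus mechanism gives exactly the best minimum reward when the cost is linear, $t\ge5$, and $\Rm\ge8c$.

Several questions remain. Theorems~\ref{thm:cap} and~\ref{thm:const} leave a gap of $c/6$ on general trees. The constants $5/2$, $7/3$, and $128/11$ are sharp for collapse to a single node, as defined in \cite{Nath}, and may be smaller if partial collapse must also be unprofitable. Finally, we have taken the true recruitment tree as given. It would be useful to analyze $\gamma$-TEAM when agents choose how much effort to spend on recruiting and on searching.

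\begin{thebibliography}{99}
\bibitem{Babaioff} M.~Babaioff, S.~Dobzinski, S.~Oren, and A.~Zohar. On Bitcoin and red balloons. In {\em ACM EC}, pages 56--73, 2012.
\bibitem{Chen} W.~Chen, Y.~Wang, D.~Yu, and L.~Zhang. Sybil-proof mechanisms in query incentive networks. In {\em ACM EC}, pages 197--214, 2013.
\bibitem{CPR} X.~Chen, C.~Papadimitriou, and T.~Roughgarden. An axiomatic approach to block rewards. In {\em ACM AFT}, 2019. arXiv:1909.10645.
\bibitem{Drucker} F.~Drucker and L.~Fleischer. Simpler sybil-proof mechanisms for multi-level marketing. In {\em ACM EC}, pages 441--458, 2012.
\bibitem{Emek} Y.~Emek, R.~Karidi, M.~Tennenholtz, and A.~Zohar. Mechanisms for multi-level marketing. In {\em ACM EC}, pages 209--218, 2011.
\bibitem{Ersoy} O.~Ersoy, Z.~Ren, Z.~Erkin, and R.~L. Lagendijk. Transaction propagation on permissionless blockchains: Incentive and routing mechanisms. In {\em Crypto Valley Conference on Blockchain Technology}, pages 20--30, 2018.
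\bibitem{KR} J.~Kleinberg and P.~Raghavan. Query incentive networks. In {\em IEEE FOCS}, pages 132--141, 2005.
\bibitem{MD} B.~Mazorra and N.~Della Penna. The cost of sybils, credible commitments, and false-name proof mechanisms. arXiv:2301.12813, 2023.
\bibitem{Nath} S.~Nath, P.~Dayama, D.~Garg, Y.~Narahari, and J.~Zou. Mechanism design for time critical and cost critical task execution via crowdsourcing. In {\em WINE}, pages 212--226, 2012. arXiv:1208.1676.
\bibitem{ONeill} B.~O'Neill. A problem of rights arbitration from the Talmud. {\em Mathematical Social Sciences}, 2:345--371, 1982.
\bibitem{Pickard} G.~Pickard, W.~Pan, I.~Rahwan, M.~Cebrian, R.~Crane, A.~Madan, and A.~Pentland. Time-critical social mobilization. {\em Science}, 334:509--512, 2011.
\bibitem{WC} L.~Wagman and V.~Conitzer. Optimal false-name-proof voting rules with costly voting. In {\em AAAI}, 2008.
\bibitem{ZT} Youjia Zhang and P.~Tang. Collusion-proof and sybil-proof reward mechanisms for query incentive networks. In {\em AAAI}, 2023. arXiv:2302.06061.
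\bibitem{ZZZ} Yao Zhang, X.~Zhang, and D.~Zhao. Sybil-proof answer querying mechanism. In {\em IJCAI}, pages 422--428, 2020.
\end{thebibliography}

\appendix
\renewcommand\thesection{Appendix \Alph{section}:}

\section{A Mechanism That Pays an Intermediary $5c/2$}
Let $\sigma(n)=n$. For $t=1,2,3,4$, let the rewards along the chain be
\[
\big(\tfrac92\big),\qquad\big(\tfrac{11}4,\tfrac{11}4\big),\qquad\big(\tfrac54,\tfrac52,\tfrac54\big),\qquad\big(1,\tfrac54,\tfrac54,1\big).
\]
For $t\ge5$, pay $5/t$ to each agent. The total never exceeds $11/2$. We check (\ref{eq:chain}) for an agent with reward $r$ on a chain of length $t$.

If $t+n\le4$, the cases are as follows. Each sum lies in $[r,r+n]$.
\[
\begin{array}{c|c|ccc}
\ t\ &r&S_1&S_2&S_3\\\hline
1&9/2&\ 11/2\ &5&\ 9/2\\
2&\ 11/4\ &15/4&\ 7/2\ &\\
3&5/4&9/4&&\\
3&5/2&5/2&&
\end{array}
\]
If $t+n\ge5$, then $S_n=5(n+1)/(t+n)$. Each of its $n+1$ terms is at most $\min\{1,r\}$, so $S_n\le r+n$. The expression $5(n+1)/(t+n)$ is nondecreasing in $n$. For $t\ge5$, it is therefore at least $5/t=r$. For $t\le4$, it is at least its value $6-t$ at $n=5-t$, which exceeds every reward on a chain of length $t$.

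\section{A Mechanism That Pays $7c/3$ at Any Given Position}
Let $\sigma(n)=n$. We define an array $\rho$ that satisfies (\ref{eq:chain}) on all of $\mathbb Z^2$. Give the cell $(a,b)$ the {\em level} $\ell=a+b$ and the {\em offset} $d=a-b$. The nonzero entries are as follows.
\[
\begin{array}{l|l}
\text{level}&\ \text{entries}\\\hline
\ell<0\text{ even}\ &\ 2\text{ at }d=0,\quad1/2\text{ at }d=\pm2\\
\ell<0\text{ odd}&\ 3/2\text{ at }d=\pm1\\
\ell=0&\ 7/3\text{ at }d=0,\quad1/6\text{ at }d=\pm2\\
\ell=1&\ 7/6\text{ at }d=\pm1\\
\ell\ge2&\ 3/(\ell+1)\text{ at }d=-\ell,-\ell+2,\dots,\ell
\end{array}
\]
Every level has total between $7/3$ and $3$. For a given position $(a_0,b_0)$, the mechanism $r(a,b)=\rho(a-a_0,b-b_0)$ therefore spends at most $3$, and it has $r(a_0,b_0)=7/3$. At a cell with level $\ell$ and offset $d$, the sum $S_n$ runs over the {\em window} of offsets $d-n,d-n+2,\dots,d+n$ on level $\ell+n$.

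{\em Sybil-proofness.} Suppose that $\ell+n\ge2$, so that every entry of the window is at most $1$. If the window contains a zero, then $S_n\le n$. Otherwise $|d|\le\ell$, and the value $\rho$ of the cell is at least the common entry of the window. Hence $S_n\le\rho+n$.

Now suppose that $\ell+n\le1$. Only windows with $S_n>n$ need checking, and these have $n\le2$. For $n=1$, the possible pairs $(\rho,S_1)$ are
\[
\big(\tfrac12,\tfrac32\big),\quad(2,3),\quad\big(\tfrac32,\tfrac52\big),\quad\big(\tfrac16,\tfrac76\big),\quad\big(\tfrac73,\tfrac73\big).
\]
For $n=2$, the window must contain both entries of an odd level or the central entry of an even level. Then either $\rho\ge3/2$ and $S_2\le3$, or $(\rho,S_2)=(\frac12,\frac52)$. In all cases $S_n\le\rho+n$.

{\em Collapse-proofness.} If $d=0$ and $\ell\le0$, each window contains all nonzero entries of its level, so $S_n\ge7/3\ge\rho$. If $\ell\ge1$ and $|d|\le\ell$, then
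\[
S_n=\frac{3(n+1)}{\ell+n+1}\ge\frac6{\ell+2}\ge\rho.
\]
Treat the remaining nonzero cells in the order of their values $3/2$, $1/2$, $1/6$. Each has an adjacent cell on the next level that has a larger value and has already been treated. Its window for $S_n$ contains that neighbor's window for $S_{n-1}$, where $S_0$ denotes the neighbor's own value. Hence $S_n\ge\rho$ for these cells as well.

\end{document}
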